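\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, fullpage}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Consistency Proof for Community Detection with Node Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Levina and Zhu proposed a community detection criterion that weights the edges of a network by the similarity of node features, and showed that its maximizer is consistent under the stochastic block model. We give a short, self-contained proof of their theorem. The main step divides the population criterion among the nodes so that no node receives more than it does under the true labels, and every node outside the majority of its estimated community loses a fixed proportion. The proof needs no covering of the parameter space and no compactness argument. It also gives an explicit bound on the misclassification rate, under weaker assumptions.
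\end{abstract}

Criteria for community detection are commonly assessed by asking whether their maximizers recover the communities of a stochastic block model \cite{HLL}. The usual approach, due to Bickel and Chen \cite{BC}, is to show that the criterion is uniformly close to a population version, and that the population version is maximized at the true labels. Zhao, Levina and Zhu \cite{ZhaoLZ} extended this approach to degree-corrected models. More recently, Bhamidi et al.\ \cite{Bhamidi} quantified how modularity falls with the distance from the true partition in the symmetric block model.

The joint community detection criterion (JCDC) of Zhang, Levina and Zhu \cite{ZLZ} uses node features as well as edges. The general theorem of \cite{ZhaoLZ} does not apply to it directly: the edge weights are fitted to the data, and the normalization by community size is not Lipschitz near empty communities. The consistency proof in \cite{ZLZ} first establishes concentration of the weighted criterion over an $\epsilon$-net of feature coefficients. It then removes the features from the population criterion, identifies the maximizers of the resulting function of the confusion matrix, and passes to near-maximizers by compactness. We know of no other proof of the theorem. All our comparisons refer to the arXiv version of \cite{ZLZ}.

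In this paper, we prove the theorem from one Chernoff bound and one inequality for a single node. The features are removed at the outset, since they change the criterion only by a factor close to one. The Chernoff bound is the familiar argument that a random graph is jumbled in the sense of Thomason \cite{Thomason}; see \cite[Sections 2.1--2.2]{KS}. The single-node inequality is our main contribution. It bounds the number of misclassified nodes directly by the loss in the population criterion.

\section{The joint community detection criterion}

We use the notation of \cite{ZLZ}. An undirected network on $n$ nodes has adjacency matrix $A$, and the vector $\phi_{ij}\in\mathbb{R}^p$ records the similarities between the features of nodes $i$ and $j$. The number of communities $K\ge 2$ is fixed. A label vector $e\in\{1,\dots,K\}^n$ defines communities $\E_k=\{i:e_i=k\}$. Given coefficients $\beta=(\beta_1,\dots,\beta_K)$ with $\beta_k\in\mathbb{R}^p$, and tuning parameters $\alpha>0$ and $w_n$, the criterion is
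\begin{equation}
R(e,\beta;w_n)=\sum_{k=1}^K\frac{1}{|\E_k|^\alpha}\sum_{i,j\in\E_k}A_{ij}\bigl\{w_n-\exp(-\langle\phi_{ij},\beta_k\rangle)\bigr\} . \label{JCDC}
\end{equation}
Empty communities are omitted from all sums. The estimator $\hat e$ is any maximizer of $\max_\beta R(e,\beta;w_n)$, where $\beta$ ranges over the set allowed by Condition \ref{c1} below.

\section{Consistency}

Let $c$ be the true label vector, with communities $\C_l=\{i:c_i=l\}$. The entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho_nP_{c_ic_j}$, where $P$ is a fixed symmetric nonnegative matrix. The diagonal entries $A_{ii}\in\{0,1\}$ are arbitrary, so self-loops may be allowed or excluded. Write
\[
P_-=\min_l P_{ll},\qquad P_+=\max_{l,m}P_{lm},\qquad \lambda_n=n\rho_nP_+ .
\]
Since the entries of $\rho_nP$ are probabilities, $\rho_nP_+\le1$. The conditions of \cite{ZLZ} are as follows.
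\begin{enumerate}
\item \label{c1} For constants $M_\phi$ and $M_\beta$, all $\|\phi_{ij}\|_2\le M_\phi$, all $\|\beta_k\|_2\le M_\beta$, and $\log w_n>M_\phi M_\beta$.
\item \label{c2} For a constant $\pi_0>0$, every true community has $|\C_l|\ge\pi_0n$.
\item \label{c3} Whenever $l\ne m$, we have $2(K-1)P_{lm}<\min(P_{ll},P_{mm})$.
\end{enumerate}
The error of a label vector is the proportion of nodes it misclassifies after the best permutation $\sigma$ of the labels,
\[
d(e,c)=\min_\sigma\frac1n\,\bigl|\{i:\sigma(e_i)\ne c_i\}\bigr| .
\]

\begin{theorem}[Consistency of JCDC, \cite{ZLZ}]\label{thm:main}
Suppose that Conditions \ref{c1}--\ref{c3} hold, $n\rho_n\to\infty$, $w_n\rho_n\to\infty$, and $\alpha>0$ satisfies
\begin{equation}
\frac{2(K-1)\max_{l\ne m}P_{lm}}{\min_lP_{ll}}\le\alpha\le1 . \label{alpha}
\end{equation}
Then $\prb\{d(\hat e,c)>\delta\}\to0$ for every fixed $\delta>0$.
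\end{theorem}

The restriction $l\ne m$ in \eqref{alpha} is implicit in the statement in \cite{ZLZ}; without it no $\alpha$ would qualify. We obtain Theorem \ref{thm:main} from the following bound for finite $n$.

\begin{theorem}[Error bound for JCDC]\label{thm:rate}
Suppose that Conditions \ref{c1} and \ref{c2} hold, $P_->0$, $\lambda_n\ge1$, $0<\alpha\le1$, and
\begin{equation}
2\sum_{m\ne l}P_{lm}\le\alpha P_{ll}\qquad\text{for every } l . \label{row}
\end{equation}
Then, with probability at least $1-1/n$, every maximizer $\hat e$ satisfies
\begin{equation}
d(\hat e,c)\le\frac{4P_+}{\alpha^2\pi_0^{2-\alpha}P_-}\left\{\frac{\exp(M_\phi M_\beta)}{w_n}+\frac{22K}{\sqrt{\lambda_n}}\right\} . \label{rate}
\end{equation}
\end{theorem}

Both theorems are proved in the Appendix.

\section{Discussion}

Two changes account for the shorter proof. The first is to remove the features before taking expectations. What remains to be concentrated is the number of edges inside a set of nodes, which involves neither $\beta$ nor the distribution of the features.

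The second is to study the population criterion one node at a time. The elementary facts behind this step have counterparts in \cite{ZLZ}, whose analysis of the confusion matrix uses the concavity of $x^\alpha$ and the inequality $xy\le x^2(1-x)+y^2(1-y)$ for $x,y\ge0$ with $x+y\le1$. Our division of each pair between its two nodes encodes the latter inequality. For a single node the two facts give the factors $1-\alpha(1-x)$ and $1+\alpha(1-x)$, whose product falls short of one by $\alpha^2(1-x)^2$. This explicit loss replaces both the analysis of equality cases and the compactness argument.

Theorem \ref{thm:rate} also shows that several assumptions can be relaxed. The condition $w_n\rho_n\to\infty$ can be weakened to $w_n\to\infty$. The features may depend on the network in any way, and their dimension enters only through Condition \ref{c1}. Assortativity is needed only for the row sums in \eqref{row}. Like the original theorem, the result concerns global maximizers in a regime where the edges dominate the features. It does not establish consistency for fixed $w_n$, or for the local search used to optimize the criterion in practice.

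\section*{Appendix}
\section*{A.1 \ \ Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, until the final proof, we work under the assumptions of Theorem \ref{thm:rate}. Denote the criterion without features, and its population version, by
\[
Q(e)=\sum_{k=1}^K\frac1{|\E_k|^\alpha}\sum_{i,j\in\E_k}A_{ij},
\qquad
Q^0(e)=\sum_{k=1}^K\frac1{|\E_k|^\alpha}\sum_{i,j\in\E_k}\rho_nP_{c_ic_j} .
\]
The first lemma is the standard jumbledness estimate \cite{KS}, which we prove for the block model.

\begin{lemma}\label{lem:conc}
With probability at least $1-1/n$,
\[
\max_e|Q(e)-Q^0(e)|\le 11Kn^{1-\alpha}\sqrt{\lambda_n} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix a set $S$ of $s\ge1$ nodes and put $L=1+\log(n/s)\ge 1$. Let $X$ be the sum of $A_{ij}$ over the pairs $i<j$ in $S$. Its mean $\mu$ is at most $\lambda_ns^2/(2n)$. For $t=\pm L/\sqrt{\lambda_n}$, the power series and $\lambda_n\ge1$ give
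\[
\exp(t)-1-t\le\frac{\exp(L)}{\lambda_n}\le\frac{3n}{s\lambda_n} .
\]
As $X$ is a sum of independent Bernoulli variables,
\[
\ep\exp\{t(X-\mu)\}\le\exp\bigl[\mu\{\exp(t)-1-t\}\bigr]\le\exp(2sL),
\]
and Markov's inequality yields $\prb(|X-\mu|>5s\sqrt{\lambda_n})\le2\exp(-3sL)$.

There are $\binom ns\le\exp(sL)$ sets of size $s$. Also $sL\ge1+\log n$, because $sL$ is increasing in $s$ on $[1,n]$. The union bound therefore gives a failure probability of at most $2\exp(-2sL)\le n^{-2}$ for each size, and at most $1/n$ in total. Outside this event, counting each pair twice and each diagonal term once, every $S$ satisfies
\[
\Bigl|\sum_{i,j\in S}(A_{ij}-\rho_nP_{c_ic_j})\Bigr|\le10|S|\sqrt{\lambda_n}+|S|\le11|S|\sqrt{\lambda_n} .
\]
Take $S=\E_k$, divide by $|\E_k|^\alpha$, and sum over $k$ using $|\E_k|^{1-\alpha}\le n^{1-\alpha}$.
\end{proof}

The second lemma is deterministic. Its last step matches communities by majority, a common device; see, for example, \cite{Jalali}.

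\begin{lemma}\label{lem:gap}
For every label vector $e$,
\[
Q^0(c)-Q^0(e)\ge\frac{\alpha^2}{4}\,\rho_nP_-(\pi_0n)^{2-\alpha}\,d(e,c) .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $x_i=|\E_{e_i}\cap\C_{c_i}|/|\E_{e_i}|>0$ be the proportion of the estimated community of node $i$ that shares its true label. Divide the contribution of each pair between its nodes $i$ and $j$ in the ratio $x_i:x_j$. Since $P$ is symmetric, this gives
\[
Q^0(e)=\rho_n\sum_{i=1}^nq_i,\qquad
q_i=\frac1{|\E_{e_i}|^\alpha}\sum_{j\in\E_{e_i}}\frac{2x_i}{x_i+x_j}\,P_{c_ic_j} .
\]
Fix $i$, and write $l=c_i$, $s=|\E_{e_i}|$ and $y_m=|\E_{e_i}\cap\C_m|/s$, so that $y_l=x_i$. Grouping the nodes $j$ by true label,
\[
q_i=(sx_i)^{1-\alpha}\cdot x_i^\alpha\cdot\Bigl\{P_{ll}+\sum_{m\ne l}2P_{lm}\Bigl(1-\frac{x_i}{x_i+y_m}\Bigr)\Bigr\} .
\]
The first factor is at most $|\C_l|^{1-\alpha}$. The second is at most $1-\alpha(1-x_i)$, by concavity. The third is at most $P_{ll}\{1+\alpha(1-x_i)\}$, by $x_i+y_m\le1$ and \eqref{row}. Hence
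\begin{equation}
q_i\le P_{ll}|\C_l|^{1-\alpha}\bigl\{1-\alpha^2(1-x_i)^2\bigr\} . \label{node}
\end{equation}
Let $b$ be the number of nodes with $x_i\le1/2$. Since $Q^0(c)=\rho_n\sum_iP_{c_ic_i}|\C_{c_i}|^{1-\alpha}$, summing \eqref{node} gives
\[
Q^0(c)-Q^0(e)\ge\frac{\alpha^2}{4}\,\rho_nP_-(\pi_0n)^{1-\alpha}\,b .
\]

It now suffices to check that $b\ge\pi_0n\,d(e,c)$. This is clear if $b\ge\pi_0n$. Otherwise each of the $K$ true communities contains a node with $x_i>1/2$, and so holds a strict majority in some estimated community. No estimated community has two strict majorities, so this matches the true and estimated communities one to one. Under this matching every node with $x_i>1/2$ is correctly classified, and thus $b\ge n\,d(e,c)\ge\pi_0n\,d(e,c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $\eta=\exp(M_\phi M_\beta)/w_n$. By Condition \ref{c1}, $\eta<1$ and every edge weight in \eqref{JCDC} lies between $(1-\eta)w_n$ and $w_n$. Therefore
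\[
w_nQ(\hat e)\ge\max_\beta R(\hat e,\beta;w_n)\ge\max_\beta R(c,\beta;w_n)\ge(1-\eta)w_nQ(c) .
\]
On the event of Lemma \ref{lem:conc}, it follows that
\[
Q^0(c)-Q^0(\hat e)\le\eta\,Q^0(c)+22Kn^{1-\alpha}\sqrt{\lambda_n}
\le\rho_nP_+n^{2-\alpha}\Bigl(\eta+\frac{22K}{\sqrt{\lambda_n}}\Bigr),
\]
where we used $Q^0(c)\le\rho_nP_+n^{2-\alpha}$. Comparing with Lemma \ref{lem:gap} gives \eqref{rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \ref{c3} gives $P_->0$. By \eqref{alpha}, $2P_{lm}\le\alpha P_{ll}/(K-1)$ for all $m\ne l$, and summing over $m$ gives \eqref{row}. Finally, $\lambda_n\to\infty$ and $w_n\ge P_+w_n\rho_n\to\infty$. So Theorem \ref{thm:rate} applies for all large $n$, and the right side of \eqref{rate} tends to zero.
\end{proof}

\end{document}
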